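# Kronecker Products of Polylogarithmic-Size Matrices Approach the Threshold of Quantitative Group Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k=\lfloor n^\alpha\rfloor$ of $n$ items, chosen uniformly at random, are defective, where $0<\alpha<1$ is fixed. A test reports the exact number of defective items in a pool. The information-theoretic threshold for non-adaptive recovery is $m_0=2k\log(n/k)/\log k$ tests. Soleymani and Javidi (2024) came within a factor $O(\log\log k)$ of it with a Kronecker product of two binary matrices. We study how much a product structure has to cost.

For every $\varepsilon>0$ there is a constant $C$ with the following property. For large $n$ and any prescribed factorization $n=n_1\cdots n_d$ with all $n_i\ge(\log n)^C$, there are explicit binary matrices with $n_1,\dots,n_d$ columns whose Kronecker product has at most $(1+\varepsilon)m_0$ rows and can be decoded in time $O(k^{1+\varepsilon})$. The decoder succeeds with probability at least $1-1/n$ and never returns a wrong answer. This allows $\Theta(\log n/\log\log n)$ factors, each of polylogarithmic size. Conversely, a product of $d$ factors, each with at least two columns, needs $(1+\frac{3d}{5\log k}-o(1))m_0$ rows. Factors of bounded size therefore cannot attain the threshold.

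**Keywords:** Quantitative group testing, Kronecker products, Spatial coupling, Compressed sensing

## 1. Introduction

In quantitative group testing (QGT), $k$ defective items are to be found among $n$ items by tests that count the defective items in chosen pools. A non-adaptive scheme is a binary matrix $T$, and the decoder must recover the indicator vector $x$ of the defective set from $Tx$. We work with noiseless tests, a uniformly random defective set, and $k=\lfloor n^\alpha\rfloor$ for fixed $0<\alpha<1$. The information-theoretic threshold is then

$$m_0=\frac{2k}{\log k}\log\frac nk=\Big(\frac{2(1-\alpha)}{\alpha}+o(1)\Big)k. \tag{1}$$

The lower bound goes back to Djackov (1975). Random designs with exhaustive decoding attain it (Feige and Lellouche, 2020; Gebhard et al., 2022).

Early efficient schemes, such as that of Karimi et al. (2019), use order $k\log n$ tests. Hahn-Klimroth and Müller (2022) reached $O(m_0)$. Hahn-Klimroth et al. (2023) improved this to $(1+\varepsilon)\frac{1+\sqrt\alpha}{1-\sqrt\alpha}m_0$ and asked whether the remaining constant is necessary. Soleymani and Javidi (2024) took the Kronecker product of a detecting matrix of Bshouty (2009) and a BCH parity-check matrix. Their scheme uses $O(m_0\log\log k)$ tests, and it is decoded one factor after the other in time $O(k^2+n\log^2 n)$.

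A product $A_1\otimes\cdots\otimes A_d$ arranges the items in an $n_1\times\cdots\times n_d$ array and pools along each axis separately. The same constraint is studied in compressed sensing (Duarte and Baraniuk, 2012). Dasarathy et al. (2013) recover a real $N\times N$ array with at most $\Delta$ non-zero entries in each row and column from $O(\Delta N\log^2N)$ binary product measurements. They leave the right bounds for rectangular and higher-order arrays to future work.

It is natural to ask whether the logarithmic losses in these results are forced when the signal is binary, and how often the concatenation can be repeated. The difficulty is that losses multiply: wasting a fixed fraction of the rows of each factor wastes a factor $2^{\Omega(d)}$ overall. Our results are as follows.

- **Polylogarithmic sides suffice (Theorem 11).** If all $n_i\ge(\log n)^C$, where $C=C(\alpha,\varepsilon)$, and $n$ is large, then an explicit product of that shape needs at most $(1+\varepsilon)m_0$ tests. Decoding takes time $O(k^{1+\varepsilon})$. It fails with probability at most $1/n$, and every failure is reported.

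- **Bounded sides do not (Theorem 12).** Recovery with probability $1-o(1)$ from a product with $d$ sides $n_i\ge2$ requires $(1+\frac{3d}{5\log k}-o(1))m_0$ tests, whatever the decoder.

The case $d=2$ removes the factor $\log\log k$ of Soleymani and Javidi, and the case $d=1$ already removes the constant of Hahn-Klimroth et al. The main point is that the number of tests stays the same up to $d=\Theta(\log n/\log\log n)$. We know of no earlier bound of order $m_0$ for products of polylogarithmic-size factors, even with unlimited decoding time.

Our decoder does not invert the factors in turn. Each axis is given its own prime $P_j$, and the decoder sweeps diagonally through the array. After the items already found are subtracted, a rescaled measurement has the form

$$y_0+\frac{y_1}{P_1}+\cdots+\frac{y_r}{P_r},\qquad y_0,\dots,y_r\in\mathbb Z,\quad 0\le y_j<P_j\ \ (j\ge1).$$

All its numerators can be read off. The integer $y_0$ announces new defective items, while $y_j$ describes the $j$th coordinate of items announced one step earlier. Each measurement thus serves all axes at once. The sweep is a multidimensional form of spatial coupling (Felström and Zigangirov, 1999), which Hahn-Klimroth and Müller also use. Balanced blocks and BCH components appear in Soleymani and Javidi (2024), and BCH components also in Karimi et al. (2019).

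Section 2 fixes the model and shows how binary factors can simulate integer ones. Section 3 gives two urn estimates. Section 4 contains the construction, Section 5 the lower bounds, and Section 6 concludes.

## 2. Problem Setting and Weighted Tests

### 2.1. Notation

We write $[a]=\{1,\dots,a\}$, with $[0]=\emptyset$. Logarithms are in base 2 unless written $\ln$, and $\lambda=\lceil\log n\rceil$. Implied constants may depend on $\alpha$ and $\varepsilon$, but not on the factorization of $n$.

### 2.2. Problem Setting

Unless stated otherwise, $x$ is uniform among the vectors in $\{0,1\}^n$ with $k=\lfloor n^\alpha\rfloor$ ones.

**Definition 1** *A* shape *is a factorization $n=n_1\cdots n_d$ into integers $n_i\ge2$, called its* sides. *A* Kronecker design *of this shape is a matrix $A_1\otimes\cdots\otimes A_d$ in which $A_i$ is binary and has $n_i$ columns. The shape is* $C$-admissible *if the product of the sides smaller than $(\log n)^C$ is at most $n^{1/C}$.*

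Every row of the product counts as a test. A shape whose sides are all at least $(\log n)^C$ is $C$-admissible.

### 2.3. Simulating Integer Weights

A binary matrix $B$ *simulates* an integer matrix $V$ if $V=GB$ for some matrix $G$ with entries in $\{0,\pm1\}$. This relation is preserved by Kronecker products, because

$$\bigotimes_j (G_jB_j)=\Big(\bigotimes_jG_j\Big)\Big(\bigotimes_jB_j\Big). \tag{2}$$

The detecting matrices of Lindström (1965), Cantor and Mills (1966) and Bshouty (2009) exploit the fact that $M$ binary tests can carry weights of size about $\sqrt M$. We need this fact as an exact linear identity. The proof uses the lines through a point, as in majority-logic decoding (Massey, 1963).

**Lemma 2** *Let $V$ have $M$ rows, entries in $\{0,\dots,W\}$, and at most one non-zero entry in each column, where $1\le W\le\sqrt M$. Then $V$ is simulated by a binary matrix whose number of rows lies between $M$ and $M+4W\sqrt M$.*

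**Proof:** Choose a prime $q\in[\sqrt M,2\sqrt M]$. Consider the points $(\xi,\zeta)\in\mathbb F_q^2$ with $\xi\in\{0,\dots,\lceil M/q\rceil-1\}$, and the $Wq$ lines with slopes $0,\dots,W-1$. The matrix $B$ has one row for each of these points and lines. This gives at least $M$ and at most $M+(W+1)q\le M+4W\sqrt M$ rows. Identify the rows of $V$ with $M$ of the points.

Suppose that a column of $V$ has value $v$ at the point $z$ and is zero elsewhere. Select the $v$ lines through $z$ with slopes $0,\dots,v-1$. The corresponding column of $B$ has a one at each selected line, and at each point other than $z$ that lies on a selected line.

For a point $z'$, add the rows of the $W$ lines through $z'$ and subtract the row of $z'$. In our column the result is $v$ if $z'=z$. It is $0$ otherwise, since at most one line contains both points. These combinations form the rows of $G$. ∎

## 3. Collisions in an Urn Model

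Soleymani and Javidi control the largest number of defective items in a bin. We also need to count the defective items that are not alone in their bin. The bins may contain *dummy* items, which are added to the $n$ real items and are never defective.

**Lemma 3** *Consider $b\ge1$ disjoint bins, each containing $v$ real or dummy items, and put $\mu=vk/n$.*

*(a) For $0<\Delta\le\mu$, a given bin contains more than $\mu+\Delta$ defective items with probability at most $2\exp(-\Delta^2/(3\mu))$.*

*(b) If $b\mu^2\le1/4$, the probability that more than $s$ defective items share their bin with another defective item is at most $6\cdot2^{-s}$.*

Appendix A contains the proof.

## 4. Proposed Construction

We first build and decode a Kronecker product of small integer matrices. Lemma 2 then makes each factor binary.

### 4.1. Parameters

Fix $\alpha$ and $\varepsilon$. Choose positive integers $w,\kappa$ with

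$$\frac{2(1-\alpha)}\alpha<\frac w\kappa<(1+\varepsilon)\frac{2(1-\alpha)}\alpha. \tag{3}$$

Along each axis an item will carry $w$ digits and a test will deliver $\kappa$ digits, so about $wk/\kappa$ tests will be used. The left inequality in (3) is equivalent to $(1-\alpha)(1+2\kappa/w)<1$. Hence there is a $\delta\in(0,\frac12)$ with

$$(1-\alpha)\Big(1+\frac{2\kappa}w\Big)\frac{1+\delta}{1-\delta}\le1-2\delta. \tag{4}$$

Take an integer $c\ge\max\{\frac{30\kappa+18}\delta,\frac{6w}{1-\alpha},\frac6{\alpha\varepsilon}\}$, and set $C=2c/\delta+1$ and $N=\lambda^c$.

Let a $C$-admissible shape be given. Call a side *short* if it is smaller than $(\log n)^C$, and let $S$ be the product of the short sides. Replace every other side $n_i$ by $u_i=\lfloor\log n_i/\log N\rfloor$ *pieces*, each of size $\lceil n_i^{1/u_i}\rceil$. List the sizes of all the pieces as $N_0,N_1,\dots,N_r$. Define the following quantities.

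- $g=\lambda^4$ and $s=3\lambda$, and $p$ is a prime in $[\lambda^{13},2\lambda^{13}]$.
- $\beta$ is the least positive integer for which $t:=(k/n)\,p\,\beta^{wr}$ is at least $\lambda^2$.
- $K$ is the least multiple of $\kappa w$ that is at least $w(t+\lambda^{7/4})$.
- $\Lambda=Kp\beta$ and $W=2\Lambda^\kappa$.
- $L_0=\lceil N_0/p\rceil$, and $L_j=\lceil N_j/(gw\beta^w)\rceil$ for $j\in[r]$.

**Lemma 4** *For large $n$:*

*(a) $r\ge2$, $N^r\le n$, $N\le N_j\le N^{1+\delta}$ for all $j$, and $S\prod_{j=0}^rN_j=(1+o(1))n$;*

*(b) $\lambda^5\le\beta\le N$ and $t=(1+o(1))\lambda^2$;*

*(c) $L_j\ge\lambda^4W^2$ for $0\le j\le r$.*

The calculation is in Appendix B. Part (c) is where the left inequality in (3) is needed.

It follows that $r\le\lambda$, that $K=(1+o(1))wt$, and that $s\le K<p$. All quantities in the list above are $\lambda^{O(1)}$. By the prime number theorem we can choose distinct primes

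$$P_1,\dots,P_r\in(\Lambda^\kappa,W].$$

### 4.2. Two Small Matrices

The first matrix packs $\kappa$ power sums into each row. Call the elements of $\mathbb F_p$ *colours*. For $i\in[K]$, let $h_i(\gamma)\in\{0,\dots,p-1\}$ be the residue of $\gamma^i$. The matrix $H$ has one column for each colour and $D=1+K/\kappa$ rows. Its first row is all ones. Its other rows are

$$\sum_{i=1}^\kappa\Lambda^{i-1}h_{u\kappa+i},\qquad 0\le u<K/\kappa.$$

**Lemma 5** *Let $f$ be a non-negative integer vector indexed by the colours, with $\|f\|_1\le K\beta$. Then all entries of $Hf$ lie in $[0,\Lambda^\kappa)$. Moreover, $f$ can be computed from $Hf$ in time $\lambda^{O(1)}$ in each of two cases:*

*(a) $\|f\|_1\le K$;*

*(b) a set of at most $K$ colours containing the support of $f$ is given.*

**Proof:** The integers $\|f\|_1$ and $\langle h_i,f\rangle$ lie in $[0,\Lambda)$. This gives the first claim. It also shows that all these integers can be read from the base-$\Lambda$ digits of $Hf$.

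In case (a), we know the size of the multiset $f$ and its first $K$ power sums in $\mathbb F_p$. Since $K<p$, Newton's identities give $\prod_\gamma(X-\gamma)^{f(\gamma)}$, which we factor by trial division.

In case (b), let the given set have $u$ colours. On this set the rows $1,h_1,\dots,h_{u-1}$ reduce modulo $p$ to an invertible Vandermonde matrix. They therefore form an invertible matrix over $\mathbb Q$, and we solve the linear system. ∎

The second matrix will resolve collisions. Put

$$\Omega=[g]\times[w]\times\{0,\dots,\beta-1\}^w.$$

For $s<2^{a-1}$, the binary BCH code of length $2^a-1$ correcting $s$ errors has a parity-check matrix with at most $sa$ rows. A binary vector of weight at most $s$ can be computed from its syndrome in polynomial time (MacWilliams and Sloane, 1977, Chapter 9). Take the least $a$ with $2^a-1\ge|\Omega|$, and keep $|\Omega|$ columns, indexed by $\Omega$. The result is a binary matrix $E$ with $R=O(\lambda\log\lambda)\le\lambda^2$ rows.

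**Lemma 6** *Let $1\le u\le r$, and let $z$ be a non-negative integer array on $\mathbb F_p\times\Omega^u$ with $\|z\|_1\le s$. Then $z$ can be computed from $(H\otimes E^{\otimes u})z$ in time $R^u\lambda^{O(1)}$.*

**Proof:** A non-negative integer vector $f$ with $\|f\|_1\le s$ can be computed from $Ef$. Indeed, the syndrome gives $f\bmod2$, after which we subtract its contribution, divide by two and repeat.

Now remove the factors one at a time, as in Theorem 4 of Soleymani and Javidi (2024). Since $E$ is binary, fixing a row in each copy of $E$ leaves a vector $Hf$ with $f\ge0$ and $\|f\|_1\le s$. Lemma 5(a) therefore yields $E^{\otimes u}z(\gamma,\cdot)$ for every colour $\gamma$. The previous paragraph removes the copies of $E$ in the same way. Because $E$ has no zero column, a slice of $z$ vanishes exactly when its measurements vanish. At most $s$ slices need to be pursued at each stage. ∎

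### 4.3. The Coupled Factors

For $j\in[r]$ we define an integer matrix $V_j$. Its columns are the tuples $(a,e,i,b)\in[L_j]\times\Omega$. We call $a$ the *level*, $e\in[g]$ the *lane*, $i\in[w]$ the *slot*, and $b=(b(1),\dots,b(w))$ the *label*. There are two kinds of rows:

- *main rows* $(a,e,i)\in[L_j+1]\times[g]\times[w]$;
- *check rows* $(a,\rho)\in[L_j]\times[R]$.

Column $(a,e,i,b)$ has the following entries, and zeros elsewhere:

$$\begin{array}{ll}
P_j&\text{in main row }(a,e,i),\\
b(i')&\text{in main row }(a+1,e,i'),\text{ for each }i'\in[w],\\
E_{\rho,(e,i,b)}&\text{in check row }(a,\rho),\text{ for each }\rho\in[R].
\end{array} \tag{5}$$

Let $V_0=I_{L_0}\otimes H$ and

$$V=I_S\otimes V_0\otimes V_1\otimes\cdots\otimes V_r=I_{SL_0}\otimes H\otimes V_1\otimes\cdots\otimes V_r. \tag{6}$$

Each $V_j$ has at least $N_j$ columns, so $V$ has at least $n$ columns. Let any $n$ of them represent the real items, and regard the others as dummy items. An item is then a tuple

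$$\big(\nu,\ \gamma,\ (a_j,e_j,i_j,b_j)_{j\in[r]}\big),\qquad\nu\in[SL_0],\ \gamma\in\mathbb F_p.$$

We use the following terms.

- The *cell* of the item is $(\nu,(a_j,e_j,i_j)_{j\in[r]})$. The *height* of the item, and of its cell, is $\sum_ja_j$. We also allow *boundary cells*, in which some $a_j=L_j+1$. They contain no items.
- For $J\subseteq[r]$, the *$J$-record* of an item consists of its cell, its colour and its labels $b_j$ for $j\in J$. The $[r]$-record identifies the item.
- Two distinct defective items are *$u$-twins* if they have the same $[u]$-record.
- A *$J$-flat* is the set of $(gw)^{|J|}$ cells obtained from a non-boundary cell by varying $(e_j,i_j)$ for $j\in J$. These cells all have the same height.

A non-boundary cell contains $p\beta^{wr}=tn/k$ items. By Lemma 4(c), the rounding in the definition of $L_j$ enlarges $N_j$ by a factor $1+O(\lambda^{-4})$. With Lemma 4(a), this shows that $V$ has $(1+o(1))n$ columns. The number of non-boundary cells is therefore

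$$Z=SL_0\prod_{j=1}^r(L_jgw)=(1+o(1))\,k/t. \tag{7}$$

There are $o(Z)$ boundary cells.

**Definition 7** *A set of defective items is* well spread *if the following hold.*

*(S1) Every cell contains at most $K/w$ defective items.*

*(S2) For each $j\in[r]$, every $\{j\}$-flat contains at most $s$ defective items that share their colour with another defective item of that flat.*

*(S3) Whenever $u\ge0$ and $u+2\le j\le r$, every $([u+1]\cup\{j\})$-flat contains at most $s$ defective items that have a $u$-twin.*

**Lemma 8** *For large $n$, the random defective set is well spread with probability at least $1-1/n$.*

**Proof:** By Lemma 3(a) with $\mu=t$ and $\Delta=\lambda^{7/4}$, a given cell violates (S1) with probability $\exp(-\Omega(\lambda^{3/2}))$.

For (S2), divide the items of a flat into bins by colour. There are $p$ bins, and $\mu=gwt/p$. The number of bins times $\mu^2$ is $(gwt)^2/p=O(1/\lambda)$.

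For (S3), divide the items of a flat into bins by $[u]$-record. There are $(gw)^{u+2}p\beta^{wu}$ bins, and $\mu=t/(p\beta^{wu})$. The number of bins times $\mu^2$ is

$$\frac{(gwt)^2}p\Big(\frac{gw}{\beta^w}\Big)^u=O(1/\lambda),$$

because $\beta\ge\lambda^5\ge gw$.

Lemma 3(b) now bounds the probability of each violation of (S2) or (S3) by $6\cdot2^{-3\lambda}\le6n^{-3}$. There are at most $n$ cells and at most $r^2n$ flats to consider, so a union bound completes the proof. ∎

### 4.4. The Decoder

**Lemma 9** *There is a deterministic algorithm which, given $Vx$ for any binary vector $x$, lists the support of $x$ if it is well spread and declares failure otherwise. It runs in time $O(k^{1+\varepsilon})$.*

**Proof:** The algorithm works in rounds $h=r-1,r,\dots,\sum_{j=1}^rL_j$. At the start of round $h$:

- all defective items of height less than $h$ have been found, and their columns have been subtracted from $Vx$;
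- for every cell of height $h$, condition (S1) has been verified and the multiset of colours of its defective items is known.

This holds vacuously for $h=r-1$, since all heights are at least $r$. Let $X_J$ denote the multiset of $J$-records of the defective items of height $h$. Thus $X_\emptyset$ is known, and the round must find $X_{[r]}$.

*Step 1: separating the axes.* Let $\tau=(\nu,(a_j,e_j,i_j)_j)$ be a cell of height $h+1$, possibly a boundary cell. Choosing $\nu$ and the main row $(a_j,e_j,i_j)$ of each $V_j$ selects $D$ measurements, one for each row of $H$. Let $y_\tau\in\mathbb Z^D$ be their current values.

By (5), an item contributes to $y_\tau$ only if it has the same $\nu$ and, for each $j$, one of two alternatives holds:

1. its $j$th level, lane and slot are $(a_j,e_j,i_j)$, which gives the factor $P_j$;
2. its $j$th level and lane are $(a_j-1,e_j)$, which gives the factor $b_j(i_j)$.

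If the second alternative holds for two or more indices, the item has height less than $h$ and has already been subtracted. With $\Pi=P_1\cdots P_r$, we obtain

$$y_\tau=\Pi\,Hf_\tau+\sum_{j=1}^r\frac\Pi{P_j}\,Hf_{\tau,j}. \tag{8}$$

Here $f_\tau(\gamma)$ counts the defective items of colour $\gamma$ in $\tau$. The number $f_{\tau,j}(\gamma)$ is the sum of $b_j(i_j)$ over the defective items of colour $\gamma$ in the $w$ cells obtained from $\tau$ by replacing $(a_j,e_j,i_j)$ with $(a_j-1,e_j,i)$, $i\in[w]$. It is zero if $a_j=1$.

These $w$ cells have height $h$. Together they contain at most $K$ defective items, whose colours are known. Hence $\|f_{\tau,j}\|_1\le K\beta$, and the entries of $Hf_{\tau,j}$ lie in $[0,P_j)$ by Lemma 5. Reducing (8) modulo $P_j$ gives

$$Hf_{\tau,j}\equiv(\Pi/P_j)^{-1}y_\tau\pmod{P_j}.$$

This determines $Hf_{\tau,j}$ exactly, and Lemma 5(b) gives $f_{\tau,j}$.

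Equation (8) now gives $Hf_\tau$, whatever its size. Its first entry is the number of defective items in $\tau$. If this exceeds $K/w$, declare failure. Otherwise Lemma 5(a) gives $f_\tau$.

*A completion rule.* Let $F$ be a $J$-flat of height $h$, with $J\ne\emptyset$. We claim that if the $J$-records of all but at most $s$ defective items of $F$ are known, then the remaining ones can be computed.

Consider the rows of $V$ that use the index $\nu$ of $F$, a check row $(a_j,\rho_j)$ for each $j\in J$, and the main row $(a_j,e_j,i_j)$ for each $j\notin J$. The levels, lanes and slots here are those fixed by $F$. An item that contributes to these rows has level $a_j$ for $j\in J$, and level $a_j$ or $a_j-1$ for $j\notin J$. If it has not been subtracted, its height is at least $h$. All its levels then equal those of $F$, and by (5) it lies in $F$.

The current values of these rows are therefore

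$$\Big(\prod_{j\notin J}P_j\Big)\,(H\otimes E^{\otimes|J|})\,z_F,$$

where the array $z_F$ on $\mathbb F_p\times\Omega^J$ counts the defective items of $F$ by $J$-record. Subtracting the known records and applying Lemma 6 proves the claim.

*Step 2: reading single labels.* Fix $j\in[r]$ and a $\{j\}$-flat of height $h$. Check (S2) for this flat using $X_\emptyset$, and declare failure if it is violated.

Suppose that a defective item is the only defective item of its colour $\gamma$ in the flat. For $i\in[w]$, let $\tau$ be its cell with $(a_j,e_j,i_j)$ replaced by $(a_j+1,e_j,i)$. All items counted by $f_{\tau,j}$ lie in the flat, so $f_{\tau,j}(\gamma)=b_j(i)$. Step 1 thus reveals its label $b_j$.

By (S2), at most $s$ of the $\{j\}$-records in the flat remain unknown, and the completion rule finds them. In this way we obtain $X_{\{j\}}$ for every $j$.

*Step 3: matching the labels.* For $u=0,1,\dots,r-2$ in turn, suppose that $X_{[u]\cup\{j\}}$ is known for all $j>u$. Step 2 provides this for $u=0$. These multisets determine $X_{[u]}$, so we can check (S3) for this $u$ at height $h$. Declare failure if it is violated.

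A defective item without a $u$-twin has a $[u]$-record of multiplicity one. This record has exactly one extension in each $X_{[u]\cup\{j\}}$, so all labels of the item are known. By (S3), the completion rule therefore applies to every $([u+1]\cup\{j\})$-flat of height $h$, for each $j\ge u+2$. This gives $X_{[u+1]\cup\{j\}}$ for all $j>u+1$.

After the stage $u=r-2$ we know $X_{[r]}$. Output these items and subtract their columns. Together with Step 1, this establishes the invariant for round $h+1$.

Every instance of (S1)–(S3) is checked, on correct data, before it is used. So the algorithm finds $x$ when the support is well spread, and otherwise stops at the first violation.

For the running time, a column of $V$ has at most $D(1+w+R)^r\le D\lambda^{3r}$ non-zero entries. By (S1) and (7), at most $KZ/w=O(k)$ defective items are processed. At most $r^2$ sets $J$ occur. For each of them there are at most $Z$ flats, and each item lies in one flat. The total time is thus $k\lambda^{3r+O(1)}$. Finally, $\lambda^{3r}=N^{3r/c}\le n^{3/c}\le n^{\alpha\varepsilon/2}$. ∎

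### 4.5. The Test Matrix

**Lemma 10** *For $0\le j\le r$, the matrix $V_j$ is simulated by a binary matrix $B_j$ whose number of rows exceeds that of $V_j$ by a factor between $1$ and $1+4\lambda^{-2}$.*

**Proof:** Divide the rows of $V_0=I_{L_0}\otimes H$ into $D$ groups according to the row of $H$. For $j\ge1$, divide the main rows of $V_j$ into $2w$ groups according to the slot and the parity of the level.

Within a group, each column has at most one non-zero entry, and this entry is at most $W$. By Lemma 4(c), each group has $M\ge L_j\ge\lambda^4W^2$ rows. Lemma 2 simulates it with at most $M(1+4\lambda^{-2})$ rows. The check rows are already binary and are kept unchanged. ∎

For a short side, put $A_i=I_{n_i}$. For any other side, form the Kronecker product of the matrices $B_j$ belonging to its pieces. This product has at least $n_i$ columns, and $A_i$ consists of the first $n_i$ of them. Our design is

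$$T=A_1\otimes\cdots\otimes A_d. \tag{9}$$

**Theorem 11** *For every $\alpha\in(0,1)$ and $\varepsilon>0$ there is a $C$ such that, for all large $n$ and every $C$-admissible shape, the Kronecker design (9) has the following properties.*

1. *It has at most $(1+\varepsilon)m_0$ rows, and any entry can be computed deterministically in time $(\log n)^{O(1)}$.*
2. *A deterministic decoder running in time $O(k^{1+\varepsilon})$ recovers a uniformly random set of $k=\lfloor n^\alpha\rfloor$ defective items from $Tx$ with probability at least $1-1/n$.*
3. *For every $x\in\{0,1\}^n$, this decoder either returns the support of $x$ or declares failure.*

**Proof:** The matrix $V_0$ has $L_0D$ rows. Since $R/g\le\lambda^{-2}$, the matrix $V_j$ for $j\ge1$ has

$$(L_j+1)gw+L_jR=L_jgw\,(1+O(\lambda^{-2}))$$

rows. By Lemma 10 and (7), the number of rows of $T$ is

$$(1+O(\lambda^{-2}))^{r+1}DZ=(1+o(1))\,\frac{wt}\kappa\cdot\frac kt=(1+o(1))\frac w\kappa\,k.$$

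By (1) and (3), this is at most $(1+\varepsilon)m_0$ for large $n$. The matrices $B_j$ and $G_j$, where $V_j=G_jB_j$, have size $\lambda^{O(1)}$ and are constructed in time $\lambda^{O(1)}$. This proves the first claim.

Up to reordering the factors, $T$ consists of $n$ columns of $I_S\otimes B_0\otimes\cdots\otimes B_r$. Extend $x$ by zeros on the other columns. By (2), applying $G_0,\dots,G_r$ along the corresponding axes turns $Tx$ into $Vx$. No intermediate array has more entries than $Tx$, so this takes time $k\lambda^{O(1)}$. The other two claims follow from Lemmas 8 and 9. ∎

If $\min_i\log n_i/\log\log n\to\infty$, we may let $\varepsilon$ tend to zero slowly. This gives $(1+o(1))m_0$ tests and decoding time $k^{1+o(1)}$.

## 5. Lower Bounds for Small Factors

The constant 2 in (1) reflects the fact that a test has standard deviation $O(\sqrt k)$, and so carries at most about $\frac12\log k$ bits. This kind of argument goes back to Erdős and Rényi (1963). We combine it with the quadratic form behind the Hadamard determinant bound for binary matrices. The outcome is that each Kronecker factor lowers the information per test by at least $0.3$ bits.

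**Theorem 12** *Fix $\alpha\in(0,1)$. Let $T$ be a Kronecker design with $d=d(n)$ sides and $m$ rows. If some decoder recovers a uniformly random set of $k=\lfloor n^\alpha\rfloor$ defective items from $Tx$ with probability $1-o(1)$, then*

$$m\ge\Big(1+\frac{3d}{5\log k}-o(1)\Big)m_0.$$

*In particular, if all sides are at most a constant $\ell$, then $m\ge(1+\frac3{5\alpha\log\ell}-o(1))m_0$.*

**Proof:** Since $d\le\log n$, the claimed bound is $O(k)$, and we may assume $m=O(k)$. Let $A_i$ have $m_i$ rows.

We first show that all $m_i\ge2$. If $m_i=1$, then all columns of $A_i$ except at most one are zero or repeated. So at least half of the columns of $T$ are zero or repeated, and $T$ has $\Omega(n)$ disjoint pairs of equal columns. As $k\to\infty$ and $k=o(n)$, with probability $1-o(1)$ some pair contains exactly one defective item. Swapping the two items of the first such pair is an involution that changes $x$ and preserves $Tx$. The success probability is then at most $\frac12+o(1)$, a contradiction. Thus $m_i\ge2$ for all $i$, and $2^d\le m$.

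Define the positive definite $m_i\times m_i$ matrices

$$Q_i=(m_i+1)^{1/m_i}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{m_i+1}\Big).$$

Each has determinant 1. For a binary vector $a$ with $v$ ones,

$$a^{\mathsf T}Q_ia=(m_i+1)^{1/m_i}\Big(v-\frac{v^2}{m_i+1}\Big)\le\frac{(m_i+1)^{1+1/m_i}}4\le0.65\,m_i.$$

The last step holds because $\frac14(u+1)^{1/u}(1+1/u)$ decreases in $u$ and equals $3\sqrt3/8<0.65$ at $u=2$. Also,

$$\operatorname{tr}Q_i=(m_i+1)^{1/m_i}\frac{m_i^2}{m_i+1}\le1.3\,m_i.$$

This is checked directly for $m_i\le8$. For $m_i\ge9$ it follows from $(m_i+1)^{1/m_i}\le10^{1/9}<1.3$.

Let $Q=\bigotimes_iQ_i$. Then $\det Q=1$ and $\operatorname{tr}Q\le1.3^dm$. Every column $a$ of $T$ is a Kronecker product of binary vectors, so $a^{\mathsf T}Qa\le0.65^dm$.

Let $U$ be uniform on $[0,1)^m$ and independent of $x$, and let $\Sigma$ be the covariance matrix of $Tx+U$. Since

$$\operatorname{Cov}(x)=\frac{k(n-k)}{n(n-1)}\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}n\Big)\preceq\frac knI,$$

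we have $\Sigma\preceq\frac knTT^{\mathsf T}+I$. The arithmetic-geometric mean inequality for the eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$ gives

$$(\det\Sigma)^{1/m}\le\frac{\operatorname{tr}(Q\Sigma)}m\le0.65^dk+1.3^d\le0.65^d(k+m).$$

The entropy of the integer vector $Tx$ equals the differential entropy of $Tx+U$, which is at most $\frac12\log\det(2\pi e\Sigma)$. By Fano's inequality it is at least $(1-o(1))\log\binom nk$. Since $\log0.65<-\frac35$,

$$(1-o(1))\,k\log\frac nk\le\frac m2\Big(\log k-\frac{3d}5+O(1)\Big).$$

Put $z=\frac{3d}{5\log k}=O(1)$. Multiplying by $1+z$ and using $(1+z)(1-z)\le1$ proves the bound. If all sides are at most $\ell$, then $d\ge\log n/\log\ell$, which gives the last statement. ∎

A design with $(1+o(1))m_0$ tests must therefore have $d=o(\log n)$. As a restriction on $d$ alone this is best possible. If $d=o(\log n)$ and $2^{d-1}$ divides $n$, then for every $C$ the shape $(2,\dots,2,n/2^{d-1})$ is $C$-admissible once $n$ is large.

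When *all* binary vectors must be recovered, nearly logarithmic sides are needed even to reach the optimal order $n/\log n$. This applies to detecting matrices, such as the outer factor of Soleymani and Javidi.

**Proposition 13** *A Kronecker design that is injective on $\{0,1\}^n$ and has all sides at most $\ell$ has $\Omega(n/(\ell\log^2\ell))$ rows. Hence $O(n/\log n)$ rows require $\ell=\Omega(\log n/(\log\log n)^2)$.*

**Proof:** Delete linearly dependent rows from each factor, and let $m$ be the resulting number of rows. Suppose that $j$ factors are now non-square, and let their product $T'$ be an $m'\times n'$ matrix. Then

$$\eta:=n/m=n'/m'\ge(1-1/\ell)^{-j}\ge e^{j/\ell}.$$

The matrix $T'$ is injective on binary vectors, since tensoring a collision with a unit vector would give a collision for the whole design. Thus $2^{n'}\le(n'+1)^{m'}$. As $n'\le\ell^j$,

$$\eta\le\log(n'+1)\le1+j\log\ell\le1+\ell\log\ell\,\ln\eta.$$

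It follows that $\eta=O(\ell\log^2\ell)$. ∎

## 6. Conclusion

For a uniformly random set of $n^\alpha$ defective items and noiseless tests, the Kronecker structure does not force the factor $\log\log k$. Every shape with sides at least $(\log n)^{C(\alpha,\varepsilon)}$ supports $(1+\varepsilon)m_0$ tests with decoding time $O(k^{1+\varepsilon})$. Shapes with bounded sides must exceed $m_0$ by a constant factor.

The construction is asymptotic. The exponent $C$ is large, and we claim no improvement at practical sizes. Two questions remain open. Can the threshold be attained whenever all sides tend to infinity? Can bounded sides achieve $O(m_0)$ tests? Our method does not reach either case, because every factor needs its own prime and may waste only an $o(1/r)$ fraction of its rows.

## References

N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. In *COLT*, 2009.

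D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices. arXiv:1303.6544, 2013.

A. Djackov. On a search model of false coins. In *Topics in Information Theory*, pages 163–170, 1975.

M. F. Duarte and R. G. Baraniuk. Kronecker compressive sensing. *IEEE Transactions on Image Processing*, 21(2):494–504, 2012.

P. Erdős and A. Rényi. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 8:229–243, 1963.

U. Feige and A. Lellouche. Quantitative group testing and the rank of random matrices. arXiv:2006.09074, 2020.

A. Jiménez Felström and K. S. Zigangirov. Time-varying periodic convolutional codes with low-density parity-check matrix. *IEEE Transactions on Information Theory*, 45(6):2181–2191, 1999.

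O. Gebhard, M. Hahn-Klimroth, D. Kaaser, and P. Loick. On the parallel reconstruction from pooled data. In *IPDPS*, pages 425–435, 2022.

M. Hahn-Klimroth and N. Müller. Near optimal efficient decoding from pooled data. In *COLT*, pages 3395–3409, 2022.

M. Hahn-Klimroth, R. van der Hofstad, N. Müller, and C. Riddlesden. On a near-optimal & efficient algorithm for the sparse pooled data problem. arXiv:2312.14588, 2023.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

E. Karimi, F. Kazemi, A. Heidarzadeh, K. R. Narayanan, and A. Sprintson. Sparse graph codes for non-adaptive quantitative group testing. In *IEEE Information Theory Workshop*, 2019.

B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8:477–490, 1965.

F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

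J. L. Massey. *Threshold Decoding*. MIT Press, 1963.

M. Soleymani and T. Javidi. A non-adaptive algorithm for the quantitative group testing problem. In *COLT*, PMLR 247, 2024.

## Appendix A. Proof of Lemma 3

Mark every real and dummy item independently with probability $k/n$. A binomial distribution with integer mean has that mean as its median (Kaas and Buhrman, 1980). So at least $k$ real items are marked with probability at least $\frac12$. Conditioned on this event, a random $k$-subset of the marked real items is a uniformly random $k$-set.

Both events in the lemma persist when further items are made defective. Their probabilities are therefore at most twice the corresponding probabilities for the marked set. Part (a) now follows from the Chernoff bound.

For (b), let $Y_i$ be the number of marked items in bin $i$ if this number is at least two, and let $Y_i=0$ otherwise. A bin has exactly $j$ marked items with probability at most $\mu^j/j!$. Since $2\mu\le1$,

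$$\mathbb E\,2^{Y_i}\le1+\sum_{j\ge2}\frac{(2\mu)^j}{j!}\le1+4\mu^2.$$

By independence, $\mathbb E\,2^{\sum_iY_i}\le\exp(4b\mu^2)\le e$. Markov's inequality gives $\Pr[\sum_iY_i>s]\le e\,2^{-s}$, and $2e<6$. ∎

## Appendix B. Proof of Lemma 4

(a) A side that is not short satisfies $n_i\ge(\log n)^C\ge\lambda^{C-1}=N^{2/\delta}$ for large $n$. Hence $u_i\ge2/\delta-1\ge3/(2\delta)$. Its pieces therefore have size between $N$ and $N^{1+2\delta/3}+1\le N^{1+\delta}$.

There are at most $\lambda$ pieces, and rounding up enlarges each by a factor of at most $1+1/N$. Thus $n\le S\prod_jN_j\le(1+o(1))n$. In particular $N^{r+1}\le2n$, so $N^r\le n$. Since $S\le n^{1/C}\le n^\delta$, we also have

$$(r+1)(1+\delta)\log N\ge(1-\delta)\log n. \tag{10}$$

This shows that $r\to\infty$.

(b) Let $\beta_*$ be the positive real solution of $(k/n)p\beta_*^{wr}=\lambda^2$, so that $\beta=\lceil\beta_*\rceil$. Then $wr\log\beta_*=(1-\alpha+o(1))\log n$. Combining this with $N^r\le n$ and (10) gives

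$$(1-\alpha-o(1))\log N\le w\log\beta_*\le(1-\alpha+o(1))\frac{1+\delta}{1-\delta}\log N.$$

Since $c(1-\alpha)\ge6w$, the left inequality gives $\beta_*\ge\lambda^5$. Consequently

$$1\le t/\lambda^2=(\beta/\beta_*)^{wr}\le(1+\lambda^{-5})^{w\lambda}=1+o(1).$$

The right inequality and (4) give, for large $n$,

$$\beta^{w+2\kappa}\le N^{1-\delta}. \tag{11}$$

In particular $\beta\le N$.

(c) We have $K=O(\lambda^2)$ and $p=O(\lambda^{13})$, so $W=O(\lambda^{15\kappa}\beta^\kappa)$. By (11),

$$\lambda^4W^2\max\{p,\ gw\beta^w\}=O(\lambda^{30\kappa+17}\beta^{w+2\kappa})=O(\lambda^{30\kappa+17}N^{1-\delta}).$$

This is at most $N$ for large $n$, because $N^\delta=\lambda^{c\delta}\ge\lambda^{30\kappa+18}$. Since $L_j\ge N/\max\{p,\ gw\beta^w\}$ for every $j$, the claim follows. ∎
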